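# Optimal Welfare Maximization for Subadditive Functions with Bounded Curvature

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the social welfare problem for monotone subadditive utility functions of curvature at most $\alpha$. With demand queries, the optimal approximation ratio is known only at the two extremes: it is $1$ for $\alpha=0$ and $1/2$ for $\alpha=1$.

We determine it for every $\alpha$. It equals
$$\Gamma(\alpha)=1-\sup_{t>0}\frac{\alpha t}{e^{t}-\alpha e^{-t}} .$$
An efficient rounding of the configuration LP attains $\Gamma(\alpha)$, and this is the exact integrality gap. Any constant improvement requires exponential communication.

For every $\alpha>0$, this ratio is strictly below the ratio $1-\alpha/e$ available for submodular utilities. As $\alpha\to1$, it exceeds $1/2$ by $\Theta((1-\alpha)^{2/3})$.

## Introduction

Subadditive functions describe goods without complementarities: two bundles together are worth at most the sum of their values. They are a standard model for bidders in combinatorial auctions (Dobzinski, Nisan, and Schapira 2010; Bhawalkar and Roughgarden 2011). Curvature imposes a limit in the other direction, by bounding how much value an item can lose in the presence of other items.

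Formally, $u\colon 2^M\to\mathbb R_{\ge0}$ is *subadditive* if $u(S\cup T)\le u(S)+u(T)$ for all $S,T\subseteq M$. Such a function has curvature at most $\alpha$ if every item always adds at least a $1-\alpha$ fraction of its stand-alone value. In the social welfare problem, the items of $M$ must be divided among $n$ players so as to maximize the sum of their utilities.

Curvature was introduced for submodular functions by Conforti and Cornuéjols (1984). Under a matroid constraint, Sviridenko, Vondrák, and Ward (2017) obtained the ratio $1-\alpha/e-\varepsilon$ for monotone submodular functions, and $1-\alpha$ for arbitrary monotone functions. Friedrich et al. (2019) combined curvature with subadditivity. They analyzed the greedy algorithm for this class and applied it to social welfare with value oracles.

Without a curvature bound, subadditive welfare needs stronger oracles. Feige (2009) gave a $1/2$-approximation with demand queries. Beating $1/2$ takes exponential communication (Dobzinski, Nisan, and Schapira 2010), even for two players (Ezra et al. 2019). Other parametrized classes are studied by Ezra et al. (2019), by Bangachev and Weinberg (2023), and by Roughgarden, Talgam-Cohen, and Vondrák (2017).

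These results leave open how well the auctions of Friedrich et al. can be solved once the restriction to value oracles is lifted. To our knowledge, the best published guarantee is $\max\{1-\alpha,1/2\}$. One can reach $1-\alpha/2$ by splitting off an additive part, as Sviridenko, Vondrák, and Ward do, and applying Feige's rounding to the rest.

In this article we show that the answer is $\Gamma(\alpha)$, which lies strictly between $1-\alpha/2$ and $1-\alpha/e$ for $0<\alpha<1$.

Our algorithm (Theorem 1) builds on Feige's guiding graph, in which a tentative bundle is an edge and is split between its two endpoints. We turn a fraction of the edges into loops, each of which tries to keep its whole bundle. The loops compete under a rule that extends the $1-1/e$ guarantee of fair contention resolution (Feige and Vondrák 2010) to a random tree.

The matching hardness result (Theorem 2) uses the reduction from set disjointness of Dobzinski, Nisan, and Schapira, with new utility functions. These are weighted set cover functions; unweighted ones appear in Feige (2009) and Ezra et al. (2019). We obtain the weights by LP duality, in the spirit of Feige, Feldman, and Talgam-Cohen (2016). The dual solutions are hypergraph versions of guiding graphs, and the main step is an inequality for random matchings which shows that none of them beats our tree.

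## Preliminary Definitions and Algorithms

### Problem description.

A *utility function* is a monotone subadditive function $u\colon2^M\to\mathbb R_{\ge0}$ with $u(\emptyset)=0$.

**Problem 1.** *Given a set $M$ of $m$ items and utility functions $u_1,\dots,u_n$ of curvature at most $\alpha$, find disjoint sets $T_1,\dots,T_n\subseteq M$ maximizing $\sum_i u_i(T_i)$.*

We write OPT for the maximum. A randomized algorithm is a $\beta$-approximation if its expected welfare is at least $\beta\cdot\mathrm{OPT}$. A *value query* returns $u_i(S)$. A *demand query* specifies item prices and returns a set maximizing utility minus price.

The *configuration LP* asks for a probability distribution $y_i$ on $2^M$ for each player $i$. It maximizes $\sum_{i,S}y_{i,S}u_i(S)$ subject to
$$\sum_i x_{ij}\le1\quad\text{for all }j\in M,\qquad\text{where } x_{ij}=\sum_{S\ni j}y_{i,S}.$$
Its value is at least OPT. An optimal solution of polynomial support can be found in polynomial time with demand queries (Blumrosen and Nisan 2009). We count real arithmetic and draws of real random variables at unit cost.

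### Algorithms.

For $\alpha\in[0,1)$, define $\tau\in(0,1]$ and $c\in[0,1)$ by
$$(1-\tau)e^{2\tau}=\alpha(1+\tau),\qquad c=(1-\tau)e^{\tau}.\tag{1}$$
The function
$$F(s)=\frac{s-c(1-e^{-s})}{1-c}\qquad(0\le s\le\tau)$$
increases from $0$ to $1$. We put $F(s)=1$ for $s>\tau$.

The *guiding tree* of an LP solution $y$ is grown from a root $o$. Every vertex has an independent uniform *key* in $[0,1]$, and one *slot* for each player. Each empty slot of player $i$ independently draws a bundle from $y_i$. Independently of that bundle, it is then filled as follows.

- With probability $c$, it becomes an *edge* to a new vertex. This edge also fills slot $i$ of the new vertex.
- With probability $1-c$, it becomes a *loop*, and it draws a *mark* with distribution function $F$.

**Algorithm 1: TreeRound.**

1. Grow the guiding tree of $y$, and set $A_1=\dots=A_n=\emptyset$.
2. For each item $j$, do the following.
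   - Let $C_j$ be the component of $o$ formed by the edges and loops whose bundles contain $j$.
   - Give a loop of player $i$ with mark $s$ the *time* $s/(1-x_{ij})$. If $C_j$ has loops, the earliest one *wins*, and its vertex is the *source*. Otherwise the source is the vertex of $C_j$ with the least key.
   - If the source is not $o$, add $j$ to $A_i$, where $i$ owns the first edge of the path from $o$ to the source.
   - If a loop of player $i$ at $o$ wins, add $j$ to $A_i$.
3. Give $A_i$ to player $i$. Give each remaining item $j$ to a player maximizing $u_i(\{j\})$.

If $x_{ij}=1$ for some $i$, then $C_j$ has at most one loop and times are not needed. Otherwise ties have probability zero. The tree may be infinite, so a slot is sampled only when its vertex is found to lie in some $C_j$.

### Notation.

We write $[n]=\{1,\dots,n\}$ and $u(j\mid S)=u(S\cup\{j\})-u(S)$. For a finite multiset $X$, the random multiset $X(p)$ contains each member of $X$ independently with probability $p$.

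## Curvature

We use the definition of Friedrich et al. (2019).

**Definition 1 (Curvature).** *A utility function $u$ has curvature at most $\alpha\in[0,1]$ if $u(j\mid T)\ge(1-\alpha)\,u(j\mid S)$ whenever $S\subseteq T$ and $j\notin T$.*

Subadditivity gives $u(j\mid S)\le u(\{j\})$. Hence Definition 1 is equivalent to
$$(1-\alpha)\,u(\{j\})\le u(j\mid S)\le u(\{j\})\qquad\text{for all }j\notin S.\tag{2}$$
On utility functions it therefore agrees with the total curvature of Sviridenko, Vondrák, and Ward (2017). Their decomposition of submodular functions has the following analogue.

**Proposition 1.** *Let $u$ be a utility function of curvature at most $\alpha$, and let $w(S)=\sum_{j\in S}u(\{j\})$. Then $g=u-(1-\alpha)w$ is a utility function, and $g(j\mid S)\le\alpha\,u(\{j\})$ for all $S$ and $j$.*

The next statement relates $\Gamma$ to the parameters of the algorithm.

**Proposition 2.** *We have $\Gamma(1)=1/2$. For $\alpha<1$, equation (1) has a unique solution $\tau\in(0,1]$, and $\Gamma(\alpha)=1-c/2$. For $0<\alpha<1$ we have $1-\alpha/2<\Gamma(\alpha)<1-\alpha/e$. As $\alpha\to1$,*
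$$\Gamma(\alpha)=\frac12+\frac14\Big(\frac{3(1-\alpha)}2\Big)^{2/3}+O(1-\alpha).$$

## Approximation Guarantees

We begin with the guarantee for the algorithm. The case $\alpha=1$ is Feige's theorem.

**Theorem 1.** *Let $\alpha<1$. For every feasible solution $y$ of the configuration LP, TreeRound has expected welfare at least $\Gamma(\alpha)\sum_{i,S}y_{i,S}u_i(S)$, and it samples at most $mn/(1-c)$ slots in expectation. Thus, for each fixed $\alpha<1$, Problem 1 has a $\Gamma(\alpha)$-approximation with demand queries that runs in expected polynomial time.*

This ratio is optimal, even if the players may exchange arbitrary messages.

**Theorem 2.** *For all $\alpha\in[0,1]$ and $\varepsilon>0$ there is a number $n$ of players for which the following holds, even if all marginal values lie in $[1-\alpha,1]$.*

1. *Every randomized $(\Gamma(\alpha)+\varepsilon)$-approximation for Problem 1 needs $e^{\Omega(m)}$ bits of communication. It also needs $e^{\Omega(m)}$ queries if it uses value and demand oracles.*
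2. *There are instances in which OPT is at most $\Gamma(\alpha)+\varepsilon$ times the value of the configuration LP.*

The following table compares the ratios, rounded to three decimals.

| $\alpha$ | 0.25 | 0.5 | 0.75 | 0.9 | 0.99 |
|---|---|---|---|---|---|
| $\max\{1-\alpha,1/2\}$ | 0.750 | 0.500 | 0.500 | 0.500 | 0.500 |
| $1-\alpha/2$ | 0.875 | 0.750 | 0.625 | 0.550 | 0.505 |
| $\Gamma(\alpha)$ | **0.905** | **0.800** | **0.680** | **0.592** | **0.518** |
| $1-\alpha/e$ (submodular) | 0.908 | 0.816 | 0.724 | 0.669 | 0.636 |

## Applications

### Auctions of items with a resale value.

Suppose that item $j$ can be resold for $r_j$ after use. Then $u_i(S)=v_i(S)+\sum_{j\in S}r_j$, where the utility function $v_i$ gives the value of use. If $v_i(\{j\})\le\lambda r_j$ for all $i$ and $j$, then (2) holds with $\alpha=\lambda/(1+\lambda)$. For $\lambda=1$, Theorem 1 guarantees about $80\%$ of the optimal welfare, with no assumption of diminishing returns.

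### Comparing value oracles and demand oracles.

The model used by Friedrich et al. also has an exact answer. It follows from a routine adaptation of arguments of Mirrokni, Schapira, and Vondrák (2008) and Sviridenko, Vondrák, and Ward (2017), and we record it for comparison.

**Proposition 3.** *Problem 1 has a $(1-\alpha)$-approximation with $mn$ value queries. For every $\varepsilon>0$ and every sufficiently large constant $n$, a $(1-\alpha+\varepsilon)$-approximation needs $e^{\Omega(m)}$ value queries.*

By Proposition 2, demand queries therefore more than halve the worst-case loss for every $0<\alpha<1$.

## Conclusion

For subadditive utilities of curvature $\alpha$, the integrality gap, the optimal demand-query ratio and the optimal ratio with subexponential communication all equal $\Gamma(\alpha)$. These are worst cases over the number of players. We leave open the exact ratio for each fixed number of players.

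## Appendix (Missing Proofs)

### Proof of Proposition 1

By (2), the marginal values of $j$ under $g$ lie in $[0,\alpha u(\{j\})]$. Thus $g$ is monotone, and clearly $g(\emptyset)=0$. Since $w$ is additive, $g$ is subadditive on disjoint sets. Hence $g(S\cup T)\le g(S)+g(T\setminus S)\le g(S)+g(T)$. ∎

### Proof of Proposition 2

For $\alpha=1$ the supremum is $\sup_{t>0}t/(2\sinh t)=1/2$.

Let $\alpha<1$ and $\psi(t)=e^{2t}(1-t)/(1+t)$. On $(0,1)$ we have $(\ln\psi)'=2-2/(1-t^2)<0$. So $\psi$ decreases from $1$ to $0$ on $[0,1]$, and it is negative afterwards. This shows that $\tau$ exists and is unique. The derivative of $t/(e^t-\alpha e^{-t})$ has the sign of $\psi(t)-\alpha$, so the supremum is attained at $\tau$. By (1), $1-\alpha e^{-2\tau}=2\tau/(1+\tau)$. Therefore
$$1-\Gamma(\alpha)=\frac{\alpha e^{-\tau}(1+\tau)}2=\frac c2.\tag{3}$$

For $0<\alpha<1$, the inequality $e^\tau-\alpha e^{-\tau}>2\tau$ gives $\Gamma(\alpha)>1-\alpha/2$. Taking $t=1$ gives $\Gamma(\alpha)<1-\alpha/e$. The expansion follows from $\ln(1/\alpha)=\frac23\tau^3+O(\tau^5)$ and $c=1-\tau^2/2+O(\tau^3)$. ∎

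### Proof of Theorem 1

A vertex of $C_j$ has at most $c\sum_ix_{ij}\le c$ children in $C_j$ in expectation. Hence $C_j$ has at most $1/(1-c)$ vertices in expectation. It is thus almost surely finite, and the bound on the number of slots follows.

Write $u_i=g_i+(1-\alpha)w_i$ as in Proposition 1. We analyze edges and loops separately. The first lemma is Feige's symmetry argument.

**Lemma 1.** *Conditioned on slot $i$ of the root being an edge with bundle $S$, we have $\mathbb E\,g_i(A_i)\ge g_i(S)/2$.*

*Proof.* Let $o'$ be the other end of the edge. Let $A_i'$ be the set obtained by running Step 2 on the same tree with root $o'$. The two sides of the edge are independent and identically distributed, so $A_i$ and $A_i'$ have the same distribution.

For $j\in S$, both runs find the same component and the same source. If the source is on the side of $o'$, then $j\in A_i$. Otherwise $j\in A_i'$. Hence $S\subseteq A_i\cup A_i'$, and $g_i(S)\le g_i(A_i)+g_i(A_i')$. ∎

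**Lemma 2.** *Conditioned on slot $i$ of the root being a loop with bundle $S$ and mark $s$, every $j\in S$ belongs to $A_i$ with probability at least $e^{-s}$.*

*Proof.* Write $x_l=x_{lj}$. If $x_i=1$, the loop has no competitor. Since $x_i>0$, we may therefore assume $x_l<1$ for all $l$.

Fix $t\ge0$. Grow the tree from a vertex whose slot $l$ is omitted, and consider the component of that vertex for item $j$. Let $\eta_l^{d}$ be the probability that this component has no loop of time at most $t$ at depth less than $d$. Then $\eta^0_l=1$, and
$$\eta_l^{d+1}=\prod_{h\ne l}\Big(1-x_h\big[(1-c)F((1-x_h)t)+c(1-\eta_h^{d})\big]\Big).$$

We prove by induction on $d$ that $\eta_l^d\ge e^{-(1-x_l)t}$ for all $l$. Consider the factor of $h$, put $\sigma=(1-x_h)t$, and let $b$ be the expression in square brackets. For all $\sigma\ge0$ we have $(1-c)F(\sigma)\le\sigma-c(1-e^{-\sigma})$. With the inductive hypothesis this gives $b\le\sigma$. Also $b\le1$. Consequently
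$$-\ln(1-x_hb)\le\frac{x_hb}{1-x_hb}\le\frac{x_h\sigma}{1-x_h}=x_ht .$$
Since $\sum_{h\neq l}x_h\le1-x_l$, the induction is complete.

Now take $l=i$ and $t=s/(1-x_i)$, and let $d\to\infty$. With probability at least $e^{-s}$, every other loop of $C_j$ is later than the given one. ∎

Put $G_i=\sum_Sy_{i,S}g_i(S)$ and $W_i=\sum_jx_{ij}u_i(\{j\})$. By Lemma 2, a loop at the root loses any given item of its bundle with probability at most $B/(1-c)$, where
$$B=\int_0^\tau(1-e^{-s})(1-ce^{-s})\,ds=\frac{e^{-\tau}(1+\tau)-c}{2}.$$
Here we used $ce^{-\tau}=1-\tau$. By (3), $\alpha B=(1-\alpha)c/2$.

Losing item $j$ decreases $g_i$ by at most $\alpha u_i(\{j\})$. Together with Lemma 1, this yields
$$\mathbb E\,g_i(A_i)\ge\frac c2G_i+(1-c)G_i-\alpha BW_i=\Big(1-\frac c2\Big)G_i-\frac c2(1-\alpha)W_i.\tag{4}$$

Let $T_i\supseteq A_i$ be the final bundle of player $i$, and let $p_{ij}=\Pr[j\in A_i]$. The set $A_i$ is contained in the bundle of slot $i$ of the root, so $p_{ij}\le x_{ij}$. Item $j$ remains for Step 3 with probability $1-\sum_ip_{ij}\ge\sum_i(x_{ij}-p_{ij})$. It then goes to a player with the largest $u_i(\{j\})$. Hence $\sum_i\mathbb E\,w_i(T_i)\ge\sum_iW_i$. By (4) and the monotonicity of $g_i$,
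$$\sum_i\mathbb E\,u_i(T_i)\ge\Big(1-\frac c2\Big)\sum_i\big(G_i+(1-\alpha)W_i\big)=\Gamma(\alpha)\sum_{i,S}y_{i,S}u_i(S).\qquad∎$$

### Proof of Theorem 2

We first bound matchings in an independently sampled hypergraph (Lemma 3). We then extend the bound to the correlated samples that arise from a family of partitions (Lemmas 4 and 5). LP duality turns this bound into utility functions (Lemma 6). Throughout, $p=1/n$.

A *hypergraph* $\mathcal H$ is a finite multiset of non-empty sets of vertices. For $\mathcal A\subseteq\mathcal H$, let $\nu(\mathcal A)$ be the largest number of members of $\mathcal A$ that have distinct representatives. This is the rank function of a transversal matroid, so it is monotone and submodular. We use two known inequalities.

- Non-negative increasing functions $Y_1,\dots,Y_s$ of independent bits satisfy $\mathbb E\prod_l Y_l\ge\prod_l\mathbb EY_l$ (Harris 1960).
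- A submodular function $f$ on $X$ satisfies $\mathbb Ef(X(p))\ge(1-p)f(\emptyset)+pf(X)$ (Feige, Mirrokni, and Vondrák 2011).

The next lemma is the main step. Its proof replaces one hyperedge at a time, as in the interpolation method (see Bayati, Gamarnik, and Tetali 2013).

**Lemma 3.** *Let $\mathcal H$ have $N$ vertices, degrees at most $n$, and hyperedges of size at most $\Delta$. For every $q\in(0,1)$,*
$$\mathbb E\,\nu(\mathcal H(p))-q^2p|\mathcal H|\le\Big(1-q^2+q\ln q+\frac{\Delta+1}n\Big)N .$$

*Proof.* We replace each original hyperedge $H$ in turn by the singletons $\{v\}$, $v\in Z_H$, for a suitable set $Z_H\subseteq H$. We track the expected value of $\nu$ when every member of the current hypergraph is sampled independently with probability $p$.

When $H$ is processed, let $\mathcal R$ be the sample of the other current members. For $v\in H$, let $X_v\in\{0,1\}$ be the increase of $\nu(\mathcal R)$ caused by adding a new singleton $\{v\}$. Put $\xi_v=\mathbb EX_v$, and choose $Z_H=\{v\in H:\xi_v>q\}$.

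Adding $H$ to $\mathcal R$ increases $\nu$ by $\max_{v\in H}X_v$. By submodularity, each $1-X_v$ is increasing in $\mathcal R$. Harris's inequality gives
$$\mathbb E\max_{v\in H}X_v\le1-\prod_{v\in H}(1-\xi_v)\le1-(1-q)^{|H|}+\sum_{v\in Z_H}(\xi_v-q).$$
The second step holds because all partial derivatives of $1-\prod_v(1-\xi_v)$ lie in $[0,1]$. The expected contribution of $H$ is $p$ times the left-hand side.

For the new singletons, count only the outcomes in which exactly one of them is sampled. Their expected contribution is at least
$$\sum_{v\in Z_H}p(1-p)^{|Z_H|-1}\xi_v\ \ge\ p\sum_{v\in Z_H}\xi_v-p^2|H|^2 .$$
By induction, $1-(1-q)^s\le q^2+s(q-q^2)$ for all integers $s\ge1$. So the replacement lowers the expected value of $\nu$ by at most
$$pq^2+p(q-q^2)|H|-pq|Z_H|+p^2\Delta|H| .$$

At the end, each vertex $v$ carries some number $s_v\le n$ of singletons, and nothing else remains. We have $\sum_vs_v=\sum_H|Z_H|$ and $p\sum_H|H|\le N$. Summing over all replacements, we get
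$$\mathbb E\,\nu(\mathcal H(p))-q^2p|\mathcal H|\le\sum_v\big(1-(1-p)^{s_v}-qps_v\big)+(q-q^2+p\Delta)N .$$
Finally, $(1-p)^{s}\ge e^{-ps}-sp^2\ge e^{-ps}-p$ for $s\le n$, and $1-e^{-h}-qh\le1-q+q\ln q$ for all real $h$. Each summand is thus at most $1-q+q\ln q+p$. ∎

Next we need the fact that the matching number can be approximated locally (Nguyen and Onak 2008). We include a proof of the form that we use. Here $\mathcal H$ is known and $\mathcal A\subseteq\mathcal H$ is unknown. *Inspecting* a vertex reveals which of its hyperedges belong to $\mathcal A$. A vertex is *heavy* if it lies in more than $\Delta$ members of $\mathcal A$, and $b(\mathcal A)$ is the number of heavy vertices.

**Lemma 4.** *For every integer $\Delta\ge1$ there is an integer $Q=Q(\Delta)$ with the following property. If $\mathcal H$ has $N$ vertices and hyperedges of size at most $\Delta$, then there are functions $\varphi_v(\mathcal A)\in[0,\Delta+1]$, each computable with at most $Q$ adaptive inspections, such that*
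$$\Big|\nu(\mathcal A)-\sum_v\varphi_v(\mathcal A)\Big|\le\frac N\Delta+b(\mathcal A)\qquad\text{for all }\mathcal A\subseteq\mathcal H.$$

*Proof.* Delete the heavy vertices from all members of $\mathcal A$, and discard the members that become empty. This gives a hypergraph $\mathcal A'$ on the set $W$ of non-heavy vertices, with $|\nu(\mathcal A)-\nu(\mathcal A')|\le b(\mathcal A)$. By the duality between bipartite matchings and fractional vertex covers, $\nu(\mathcal A')$ is the minimum over $[0,1]^W$ of the convex function
$$\Phi(z)=\sum_{v\in W}(1-z_v)+\sum_{H\in\mathcal A'}\max_{v\in H}z_v .$$
Fix an order of the vertices. A subgradient at $z$ is given by
$$\gamma_v(z)=-1+\big|\{H\in\mathcal A': v\text{ is the first maximizer of }z\text{ in }H\}\big| ,$$
and its squared norm is at most $\Delta^2N$.

Put $\theta=\Delta^{-3}$, $L=\Delta^4$ and $z^0=0$. Obtain $z^{t+1}$ by clipping each coordinate of $z^t-\theta\gamma(z^t)$ to $[0,1]$. For a minimizer $z^*$,
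$$\|z^{t+1}-z^*\|^2\le\|z^t-z^*\|^2-2\theta\big(\Phi(z^t)-\Phi(z^*)\big)+\theta^2\Delta^2N .$$
Summing over $0\le t<L$, we obtain
$$0\le\frac1L\sum_{t<L}\Phi(z^t)-\nu(\mathcal A')\le\frac N{2\theta L}+\frac{\theta\Delta^2N}2=\frac N\Delta .$$
Let $\varphi_v=0$ if $v$ is heavy. Otherwise let
$$\varphi_v=\frac1L\sum_{t<L}\Big(1-z^t_v+\sum_{H\in\mathcal A',\,H\ni v}\frac1{|H|}\max_{v'\in H}z^t_{v'}\Big).$$
These values lie in $[0,\Delta+1]$ and sum to $\frac1L\sum_{t<L}\Phi(z^t)$.

Each update of a coordinate uses only its neighbours in $\mathcal A'$. Hence $\varphi_v$ is determined by a breadth-first search in $\mathcal A$ from $v$, of depth $L+1$, that does not continue from heavy vertices. This search inspects at most $Q=(\Delta^2+1)^{L+1}$ vertices. ∎

Consider maps $\pi_1,\dots,\pi_K\colon M\to[n]$ with $K\ge n$, and put $S_{i,k}=\pi_k^{-1}(i)$. We call the maps *$(D,\delta)$-uniform* if, for every $I\subseteq[K]$ with $|I|\le D$, the vector $(\pi_k(j))_{k\in I}$ of a uniformly random item $j$ is within total variation distance $\delta$ of the uniform distribution on $[n]^I$. In that case
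$$(p-\delta)m\le|S_{i,k}|\le(p+\delta)m.\tag{5}$$

A *label* is a pair $(i,k)$ of a player $i\in[n]$ and an *index* $k\in[K]$. A hypergraph is *labelled* if it comes with the following data.

- Every vertex $v$ has $n$ labels $(i,k_i(v))$, $i\in[n]$, with distinct indices.
- Every hyperedge has one label, which is a label of each of its vertices.
- Hyperedges whose labels have the same player are disjoint.

In particular, all degrees are at most $n$. For an item $j$, let $\mathcal H_j$ consist of the hyperedges whose label $(i,k)$ satisfies $j\in S_{i,k}$.

**Lemma 5.** *Let $Q=Q(\Delta)$, $n\ge2Q$, $D=nQ$ and $\delta\le p$, and let the maps be $(D,\delta)$-uniform. If $\mathcal H$ is labelled, with $N$ vertices and hyperedges of size at most $\Delta$, then*
$$\frac1m\sum_{j\in M}\nu(\mathcal H_j)\le\mathbb E\,\nu(\mathcal H(p))+\Big(\frac5\Delta+(\Delta+1)\Big(2^D\delta+\frac{3Q^2}n\Big)\Big)N.$$

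*Proof.* We compare three distributions of a set of *active* labels.

- Under $P_0$, the active labels are $(\pi_k(j),k)$, $k\in[K]$, for a uniformly random item $j$.
- Under $P_1$, each index $k$ independently activates one uniformly random label $(i,k)$.
- Under $P_2$, each label is active independently with probability $p$.

Let $\mathcal A$ consist of the hyperedges with active labels. The left-hand side of the claim is $\mathbb E_0\,\nu(\mathcal A)$.

Take the functions $\varphi_v$ of Lemma 4. To inspect a vertex, query one by one those of its $n$ labels that have not been queried before. Then $\varphi_v$ is computed by a binary decision tree of depth at most $D$. Reaching a given leaf is an event that depends on at most $D$ indices. Therefore
$$|\mathbb E_0\varphi_v-\mathbb E_1\varphi_v|\le(\Delta+1)2^D\delta .$$

Under $P_2$, each answer is positive with conditional probability $p$. Under $P_1$, there are two kinds of queries.

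(Case 1) A label with the same index was found active earlier. Then the conditional probability is $0$. One inspection queries each index at most once, so each positive answer causes at most $Q$ queries of this kind. Under $P_2$, their expected number is at most $Q\cdot pD=Q^2$.

(Case 2) No such label was found. Then the conditional probability is $1/(n-s)$, where $s<Q$ is the number of earlier queries with that index. This differs from $p$ by at most $Q/(n(n-Q))$. There are at most $nQ$ queries of this kind.

Couple the two runs optimally, query by query. The probability that they ever disagree is at most the $P_2$-expectation of the sum of these differences. This is at most $Q^2/n+Q^2/(n-Q)\le3Q^2/n$. Thus
$$|\mathbb E_1\varphi_v-\mathbb E_2\varphi_v|\le3(\Delta+1)Q^2/n .$$

The expected degree of a vertex in $\mathcal A$ is at most $2$ under $P_0$, by (5), and at most $1$ under $P_2$. Markov's inequality gives $\mathbb E_0b\le2N/\Delta$ and $\mathbb E_2b\le N/\Delta$. Applying Lemma 4 under $P_0$ and under $P_2$ proves the claim with $\mathbb E_2\,\nu(\mathcal A)$ in place of $\mathbb E\,\nu(\mathcal H(p))$.

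Under $P_2$, hyperedges with the same label are sampled together. Make them independent, one label at a time. By the inequality of Feige, Mirrokni, and Vondrák, applied conditionally on all other hyperedges, no step decreases the expectation. Hence $\mathbb E_2\,\nu(\mathcal A)\le\mathbb E\,\nu(\mathcal H(p))$. ∎

We can now construct the utility functions.

**Lemma 6.** *For all $q\in(0,1)$ and $\varepsilon'>0$ there are $n$, $D$ and $\delta>0$ with the following property. For all $(D,\delta)$-uniform maps $\pi_1,\dots,\pi_K\colon M\to[n]$ there are utility functions $g_{i,k}$, with marginal values in $[0,1]$, such that*

*(a) $g_{i,k}(S_{i,k})\ge(1-q^2)|S_{i,k}|$ for all $i$ and $k$;*

*(b) $\sum_ig_{i,k_i}(T_i)\le(1-q^2+q\ln q+\varepsilon')m$ for all distinct $k_1,\dots,k_n$ and all disjoint $T_1,\dots,T_n\subseteq M$.*

*Proof.* Choose an integer $\Delta\ge21/\varepsilon'$, and let $Q=Q(\Delta)$. Choose $n\ge2Q$ with $(\Delta+1)(1+3Q^2)/n\le\varepsilon'/3$, and let $D=nQ$. Choose $0<\delta\le p$ with $((\Delta+1)2^D+n)\delta\le\varepsilon'/3$.

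An *outcome* is a tuple $(k_i,T_i)_{i\in[n]}$ as in (b). Consider the linear program that minimizes $\zeta$, over $\zeta\in\mathbb R$ and variables $a_{i,k}(T)\ge0$ for $T\subseteq M$, subject to
$$\sum_ia_{i,k_i}(T_i)\le\zeta\tag{6}$$
for every outcome, and
$$\sum_{T\in\mathcal T}a_{i,k}(T)\ge\Big|S_{i,k}\cap\bigcup\mathcal T\Big|-q^2|S_{i,k}|\tag{7}$$
for every label $(i,k)$ and every non-empty family $\mathcal T\subseteq2^M$. This program is feasible and bounded. Take an optimal solution $(\zeta,a)$, and define
$$g_{i,k}(A)=\min_{\mathcal T\subseteq2^M}\Big(\sum_{T\in\mathcal T}a_{i,k}(T)+\Big|A\setminus\bigcup\mathcal T\Big|\Big),$$
where the empty family is allowed.

This function vanishes on $\emptyset$ and has marginal values in $[0,1]$. It is subadditive, because the optimal families for two sets can be merged. Property (a) follows from (7). Moreover $g_{i,k}(T)\le a_{i,k}(T)$. By (6), it remains to show that $\zeta\le(1-q^2+q\ln q+\varepsilon')m$.

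The dual program chooses a probability distribution $\mu$ on outcomes and numbers $\lambda_{i,k,\mathcal T}\ge0$ such that
$$\sum_{\mathcal T\ni T}\lambda_{i,k,\mathcal T}\le\mu(k_i=k,\ T_i=T)\qquad\text{for all }i,k,T.\tag{8}$$
It maximizes the $\lambda$-weighted sum of the right-hand sides of (7). Its feasible region is a rational polytope, so it has a rational optimal solution. Let $N$ be a common denominator of that solution.

We turn the solution into a labelled hypergraph on $N$ vertices. For each outcome $\omega$, create $N\mu(\omega)$ vertices, and write $(k_i(v),T_i(v))_i$ for the outcome of vertex $v$. For each $(i,k,\mathcal T)$, create $N\lambda_{i,k,\mathcal T}$ hyperedges with label $(i,k)$. Each of them contains, for every $T\in\mathcal T$, one vertex $v$ with $(k_i(v),T_i(v))=(k,T)$. By (8), the vertices can be chosen so that the hyperedges of each player are disjoint.

For a hyperedge $H$ with label $(i,k)$, put $S_H=S_{i,k}$ and $U_H=S_H\cap\bigcup_{v\in H}T_i(v)$. By strong duality,
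$$N\zeta=\sum_H\big(|U_H|-q^2|S_H|\big).\tag{9}$$
At most $nN/\Delta$ hyperedges have more than $\Delta$ vertices. By (5), they contribute at most $2mN/\Delta$ to (9). Let $\mathcal H$ consist of the other hyperedges.

Fix an item $j$. If $H\in\mathcal H$ belongs to player $i$ and $j\in U_H$, then $H\in\mathcal H_j$, and we represent $H$ by a vertex $v\in H$ with $j\in T_i(v)$. These representatives are distinct. Indeed, $v$ determines $i$ because the sets $T_i(v)$ are disjoint, and $v$ lies in at most one hyperedge of player $i$. Summing over $j$ gives
$$\sum_{H\in\mathcal H}|U_H|\le\sum_{j\in M}\nu(\mathcal H_j).$$
By (5) and $|\mathcal H|\le nN$, we also have $\sum_{H\in\mathcal H}|S_H|\ge(p|\mathcal H|-\delta nN)m$. We insert both bounds into (9), and apply Lemma 5 and then Lemma 3:
$$\frac\zeta m\le1-q^2+q\ln q+\frac7\Delta+\frac{(\Delta+1)(1+3Q^2)}n+\big((\Delta+1)2^D+n\big)\delta .$$
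Each of the last three terms is at most $\varepsilon'/3$. ∎

**The instances.** Substituting $q=e^{-t}$ in the definition of $\Gamma$, we can choose $q\in(0,1)$ with
$$\frac{\alpha q\ln(1/q)}{1-\alpha q^2}\ge1-\Gamma(\alpha)-\frac\varepsilon4 .$$
Apply Lemma 6 with $\varepsilon'=\varepsilon(1-\alpha q^2)/8$. Assume $m\ge n/\varepsilon'$, and put $Y=(1-\alpha q^2)m$. Given $(D,\delta)$-uniform maps and non-empty sets $I_1,\dots,I_n\subseteq[K]$, define
$$u_i(A)=(1-\alpha)|A|+\alpha\Big\lceil\max_{k\in I_i}g_{i,k}(A)\Big\rceil .$$
Maxima and ceilings preserve the class of utility functions with marginal values in $[0,1]$. So $u_i$ is a utility function with marginal values in $[1-\alpha,1]$, and its curvature is at most $\alpha$.

If all sets $I_i$ contain a common index $k$, then the allocation $(S_{i,k})_i$ and property (a) give
$$\mathrm{OPT}\ge Y.\tag{10}$$
If the sets $I_i$ are pairwise disjoint, then property (b) gives
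$$\mathrm{OPT}\le Y-\alpha q\ln(1/q)\,m+\varepsilon'm+n\le\big(\Gamma(\alpha)+\varepsilon/2\big)Y.\tag{11}$$

**Part 1.** Let $K=\lfloor e^{\delta^2m/D}\rfloor$, and choose all values $\pi_k(j)$ independently and uniformly. By Hoeffding's inequality and a union bound over index sets and events, the maps fail to be $(D,\delta)$-uniform with probability at most $(K+1)^D\,2^{n^D+1}e^{-2\delta^2m}$. This is less than $1$ for large $m$. We fix $(D,\delta)$-uniform maps and the corresponding functions $g_{i,k}$, and make them known to all players.

We use the following theorem of Alon, Matias, and Szegedy (1999). Let $n$ be fixed, and let $n$ players hold subsets of $[K]$ that are either pairwise disjoint or share a common element. Then distinguishing the two cases with error at most $1/3$ needs $\Omega(K)$ bits of randomized communication. We may assume that the sets are non-empty, by reserving one private index for each player.

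Player $i$ can form $u_i$ from her own set $I_i$. The players run a $(\Gamma(\alpha)+\varepsilon)$-approximation and announce their utilities for the resulting allocation. Each announcement takes $O(\log m)$ bits.

In the disjoint case, the welfare never exceeds the bound (11). In the other case, the ratio of the welfare to OPT lies in $[0,1]$ and has mean at least $\Gamma(\alpha)+\varepsilon$. By (10), the welfare then exceeds the bound (11) with probability at least $\varepsilon/2$. Thus $O(1/\varepsilon)$ repetitions distinguish the cases, and the approximation needs $e^{\Omega(m)}$ bits.

The answer to a value or demand query on these instances takes $O(m)$ bits. The bound on the number of queries follows.

**Part 2.** Let $K=nr$ and $M=[n]^K$, and let $\pi_k$ be the $k$-th coordinate. These maps are $(D,0)$-uniform. Take disjoint sets $I_i$ of size $r$. For large $r$, inequality (11) holds.

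Let player $i$ choose $S_{i,k}$ for a uniformly random $k\in I_i$. Every such bundle has size $m/n$, so by (a) the total expected utility is at least $Y$. Let $\ell_j$ be the expected number of chosen bundles that contain $j$. For a uniformly random item $j$, the number $r\ell_j$ is binomial with parameters $nr$ and $1/n$. So $\ell_j$ has mean $1$ and variance at most $1/r$.

Whenever $\ell_j>1$, remove $j$ from each chosen bundle with probability $1-1/\ell_j$. The result is a feasible solution of the configuration LP. Marginal values are at most $1$, so its value is at least
$$Y-\sum_j\max\{\ell_j-1,0\}\ \ge\ Y-\frac m{\sqrt r}.$$
For large $r$, comparing this with (11) proves the claim. ∎

### Proof of Proposition 3

Give each item to a player with the largest $u_i(\{j\})$. By (2), the welfare is at least $(1-\alpha)\sum_j\max_iu_i(\{j\})\ge(1-\alpha)\mathrm{OPT}$.

For the hardness, assign each item independently and uniformly to one of the sets $S_1,\dots,S_n$. Put
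$$h(A)=\max\big\{\min\{|A|,2m/n^2\},\ 2|A|/n\big\},$$
$$u_i(A)=(1-\alpha)|A|+\alpha\max\{h(A),|A\cap S_i|\}.$$
For $n\ge2$ these are utility functions with marginal values in $[1-\alpha,1]$, and $\mathrm{OPT}=m$.

Let $u(A)=(1-\alpha)|A|+\alpha h(A)$. If $u_i(A)\ne u(A)$, then $|A\cap S_i|$ exceeds both $2m/n^2$ and $2|A|/n$, and so it exceeds $|A|/n+m/n^2$. For a fixed set $A$, Hoeffding's inequality bounds the probability of this event by $e^{-2m/n^4}$.

Fix the random choices of an algorithm that makes at most $e^{m/n^4}$ value queries, and run it with every utility equal to $u$. With probability $1-o(1)$, the functions $u_i$ agree with $u$ on all queried sets and on the output bundles. In that event the algorithm returns the same allocation on $u_1,\dots,u_n$, and its welfare is at most $(1-\alpha)m+4m/n$. Taking $n>4/\varepsilon$ and $m$ large completes the proof. ∎
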